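# Hölder continuity of solutions to multivalued quasiequilibrium problems in metric spaces: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh and Khanh (2008) proved that a parametric multivalued vector quasiequilibrium problem has a unique, Hölder continuous solution. Their hypotheses are local solvability, Hölder continuity of the data, and a strong monotonicity-type condition that dominates the dependence of the constraint set on the state. We derive this theorem, with the same exponents and for all four solution concepts at once, from a single scalar inequality between two solutions. Consequences for quasivariational inequalities and vector quasioptimization are included.

**Keywords** Quasiequilibrium problems · Hölder continuity · Solution uniqueness · Quasivariational inequalities · Quasioptimization

## 1 Introduction

The equilibrium problem of Blum and Oettli (1994) is a common model for optimization problems and variational inequalities. When the constraint set depends on the unknown, one speaks of a quasiequilibrium problem. Hölder estimates for solutions of parametric equilibrium problems were obtained by Bianchi and Pini (2003), Ait Mansour and Riahi (2005) and Anh and Khanh (2006, 2007). Theorem 2.1 of Anh and Khanh (2008) carries them over to multivalued vector quasiequilibrium problems. Related models were later studied by Anh and Khanh (2009) and Li et al. (2011), and through scalarization by Hu (2011), Peng (2012) and Chen (2013).

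Our purpose is to simplify the proof of the 2008 theorem. The original proof, which is the only one we know for the theorem in its full generality, makes three separate comparisons of solutions, one for each parameter. Each comparison has its own auxiliary feasible points and its own chain of Hausdorff distances. We compare two solutions once, at arbitrary parameters, using one auxiliary feasible point and symmetry. The resulting inequality (2) gives the estimate for the constraint parameter when we take a root, and the joint estimate for the other two parameters when we subtract a term.

The idea of testing each solution at a feasible point close to the other comes from the original proof and its predecessors. The distance function $f$ below is implicit in the original assumptions, and such functions are familiar as merit functions (see, e.g., Uderzo 2022). The absorption in Step 2 is the usual one from the stability theory of fixed points of contractions (cf. Lim 1985). No result from these papers is used in our proof.

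This section continues with the problem and the assumptions. Section 2 contains the theorem and its proof, and Sect. 3 gives two applications.

Let $X,Z,\Lambda,M,N$ be metric spaces and let $Y$ be a metric linear space, whose metric is, as usual, translation invariant. All metrics are written $d$, and $B(0,s)$ is the closed ball of radius $s$ about $0$ in $Y$. Let $\emptyset\ne A\subseteq X$, and let $C\subseteq Y$ have nonempty interior. We are given multifunctions
$$K:A\times\Lambda\to2^X,\qquad a:A\times N\to 2^Z,\qquad F:X\times X\times Z\times M\to2^Y,$$
where $K$ has nonempty values. For $P,Q\subseteq Y$, write $\mathrm r_1(P,Q)$ if $P\cap Q\neq\emptyset$ and $\mathrm r_2(P,Q)$ if $P\subseteq Q$. Put
$$\varphi_1(C)=Y\setminus\big((-C)\setminus(C\cap(-C))\big),\qquad \varphi_2(C)=Y\setminus(-\operatorname{int}C).$$
Fix $\mathrm r\in\{\mathrm r_1,\mathrm r_2\}$ and $\varphi\in\{\varphi_1,\varphi_2\}$. The problem with parameters $(\lambda,\mu,\eta)$ is the following.

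$(\mathrm P_{\mathrm r\varphi})$ Find $x\in K(x,\lambda)$ and $x^*\in a(x,\eta)$ such that $\mathrm r\big(F(x,y,x^*,\mu),\varphi(C)\big)$ for all $y\in K(x,\lambda)$.

We call $x$ a *solution* and $x^*$ a *witness* for it. Set $E(\lambda)=\{x\in A: x\in K(x,\lambda)\}$. The image of a set under a multifunction is the union of the images of its points. Define
$$f(x,y,x^*,\mu)=\begin{cases}\displaystyle\inf_{w\in F(x,y,x^*,\mu)}d(w,\varphi(C))&\text{if }\mathrm r=\mathrm r_1,\\[3mm] \displaystyle\sup_{w\in F(x,y,x^*,\mu)}d(w,\varphi(C))&\text{if }\mathrm r=\mathrm r_2,\end{cases}$$
with infima and suprema taken in $[0,+\infty]$.

**Definition 1.1** A multifunction $G$ between metric spaces is *$l.\alpha$-Hölder in $S$* if, for all $u_1,u_2\in S$, every point of $G(u_1)$ lies within distance $l\,d^\alpha(u_1,u_2)$ of some point of $G(u_2)$. A multifunction of two variables is *$(l_1.\alpha_1,l_2.\alpha_2)$-Hölder in $S$* if the same holds for $(u_1,v_1),(u_2,v_2)\in S$ with the bound $l_1d^{\alpha_1}(u_1,u_2)+l_2d^{\alpha_2}(v_1,v_2)$.

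Let $U,V,W$ be neighborhoods of the reference parameters $\lambda_0,\mu_0,\eta_0$. Below, $h,\beta,\alpha_1,\alpha_2,\delta_2$ are positive, the other constants are nonnegative, and $0^0=1$. The two basic assumptions of Anh and Khanh (2008) read as follows.

**(A1)** For all $\lambda\in U$, $\mu_1,\mu_2\in V$, distinct $x,y\in E(\lambda)$ and $x_1^*,x_2^*\in a(E(\lambda),W)$,
$$F(x,y,x_1^*,\mu_1)\subseteq F(x,y,x_2^*,\mu_2)+B\Big(0,\,d^\theta(x,y)\big(n_3d^{\delta_3}(x_1^*,x_2^*)+n_4d^{\delta_4}(\mu_1,\mu_2)\big)\Big).$$

**(A2$_{\mathrm r\varphi}$)** For all $\mu\in V$, $\eta\in W$ and distinct $x,y\in E(U)$,
$$h\,d^\beta(x,y)\le\inf_{x^*\in a(x,\eta)}f(x,y,x^*,\mu)+\inf_{y^*\in a(y,\eta)}f(y,x,y^*,\mu).$$

## 2 The main result

**Theorem 2.1** (Anh and Khanh 2008) *Suppose that $(\mathrm P_{\mathrm r\varphi})$ is solvable for all parameters near $(\lambda_0,\mu_0,\eta_0)$, that* (A1) *and* (A2$_{\mathrm r\varphi}$) *hold, and that*

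(i) *$K$ is $(l_1.\alpha_1,l_2.\alpha_2)$-Hölder in $E(U)\times U$;*

(ii) *for all $(\lambda,\mu,\eta)\in U\times V\times W$, $x\in E(\lambda)$ and $x^*\in a(x,\eta)$, the multifunction $F(x,\cdot,x^*,\mu)$ is $n_2.\delta_2$-Hölder in $K(x,\lambda)\cup E(U)$;*

(iii) *for all $x\in E(U)$, the multifunction $a(x,\cdot)$ is $m.\gamma$-Hölder in $W$;*

(iv) *$\alpha_1\delta_2=\beta>\theta$ and $h>2n_2l_1^{\delta_2}$.*

*Then, for parameters near $(\lambda_0,\mu_0,\eta_0)$, the solution $x(\lambda,\mu,\eta)$ is unique and*
$$\begin{aligned}d\big(x(\lambda_1,\mu_1,\eta_1),x(\lambda_2,\mu_2,\eta_2)\big)\le{}& k_1d^{\alpha_2\delta_2/\beta}(\lambda_1,\lambda_2)+k_2d^{\delta_4/(\beta-\theta)}(\mu_1,\mu_2)\\&+k_3d^{\gamma\delta_3/(\beta-\theta)}(\eta_1,\eta_2).\end{aligned}\tag{1}$$
*With $q=(2n_2/h)^{1/\delta_2}$ and $c=h-2n_2l_1^{\delta_2}$, one may take the following constants, or any larger ones:*
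$$k_1=\Big(\frac{ql_2}{1-ql_1}\Big)^{\delta_2/\beta},\qquad k_2=\Big(\frac{2n_4}{c}\Big)^{1/(\beta-\theta)},\qquad k_3=\Big(\frac{2n_3m^{\delta_3}}{c}\Big)^{1/(\beta-\theta)}.$$

*Proof* Shrink $U,V,W$ so that solutions exist on $U\times V\times W$. By (iv), $c>0$ and $ql_1<1$.

Since $d(\cdot,\varphi(C))$ is 1-Lipschitz, its infimum and its supremum over a set change by at most $s$ when the set moves by at most $s$ in the Hausdorff distance. Hence the bounds on the variation of $F$ in (A1) and (ii) also bound the variation of $f$.

For $i=1,2$, let $x_i$ be any solution at $(\lambda_i,\mu_i,\eta_i)\in U\times V\times W$, with witness $x_i^*$. Put $t=d(x_1,x_2)$. In estimating $t$ we may assume $t>0$.

*Step 1: the basic inequality.* Since $x_2\in K(x_2,\lambda_2)$, assumption (i) gives $z\in K(x_1,\lambda_1)$ with
$$d(x_2,z)\le l_1t^{\alpha_1}+l_2d^{\alpha_2}(\lambda_1,\lambda_2).$$
As $x_1$ is a solution, $f(x_1,z,x_1^*,\mu_1)=0$. So $f(x_1,x_2,x_1^*,\mu_1)\le n_2d^{\delta_2}(x_2,z)$ by (ii). Exchanging the two solutions and adding, we get
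$$f(x_1,x_2,x_1^*,\mu_1)+f(x_2,x_1,x_2^*,\mu_2)\le2n_2\big(l_1t^{\alpha_1}+l_2d^{\alpha_2}(\lambda_1,\lambda_2)\big)^{\delta_2}.\tag{2}$$

*Step 2: the case $(\mu_1,\eta_1)=(\mu_2,\eta_2)$.* By (A2$_{\mathrm r\varphi}$), the left side of (2) is at least $ht^{\alpha_1\delta_2}$. Taking $\delta_2$-th roots gives $t^{\alpha_1}\le ql_1t^{\alpha_1}+ql_2d^{\alpha_2}(\lambda_1,\lambda_2)$, that is,
$$t\le k_1d^{\alpha_2\delta_2/\beta}(\lambda_1,\lambda_2).\tag{3}$$
For $\lambda_1=\lambda_2$ this proves uniqueness.

*Step 3: the case $\lambda_1=\lambda_2$.* By (iii), choose $u^*\in a(x_2,\eta_1)$ with $d(u^*,x_2^*)\le m\,d^\gamma(\eta_1,\eta_2)$. Put
$$\varepsilon=n_4d^{\delta_4}(\mu_1,\mu_2)+n_3m^{\delta_3}d^{\gamma\delta_3}(\eta_1,\eta_2).$$
Both solutions lie in $E(\lambda_1)$, so we may apply (A2$_{\mathrm r\varphi}$), (A1) and (2) in turn:
$$\begin{aligned}ht^\beta&\le f(x_1,x_2,x_1^*,\mu_1)+f(x_2,x_1,u^*,\mu_1)\\&\le f(x_1,x_2,x_1^*,\mu_1)+f(x_2,x_1,x_2^*,\mu_2)+\varepsilon t^\theta\\&\le2n_2l_1^{\delta_2}t^\beta+\varepsilon t^\theta.\end{aligned}$$
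Thus $t^{\beta-\theta}\le\varepsilon/c$. Since $\varepsilon$ is at most twice its larger summand,
$$t\le k_2d^{\delta_4/(\beta-\theta)}(\mu_1,\mu_2)+k_3d^{\gamma\delta_3/(\beta-\theta)}(\eta_1,\eta_2).\tag{4}$$

For general parameters, (1) follows from (3), (4) and the triangle inequality through $x(\lambda_2,\mu_1,\eta_1)$. □

**Remark 2.1** The proof gives two further facts.

(a) Uniqueness needs neither (A1) nor (iii), since Steps 1 and 2 do not use them. The original argument obtains it from all the assumptions together (Anh and Khanh 2008, Remark 2.1).

(b) The parameters $\mu$ and $\eta$ are never moved separately. Hence the theorem remains true when $(\mu,\eta)$ is restricted to an arbitrary subset of $V\times W$, with solvability and (A2$_{\mathrm r\varphi}$) required only for pairs in that subset.

**Remark 2.2** We have spelled out the domains in (i)–(iii). The original statement places (i) and (iii) at $\lambda_0$ and $\eta_0$. Its proof applies them uniformly over $E(U)$, $U$ and $W$, as we do; see (4), (5), (8)–(11) and (19) there.

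The domain in (ii) is printed there as $K(U(\lambda_0),\lambda)$. This is a misprint, since the first argument of $K$ belongs to $A$. Step 2 of the original proof uses the condition at points of $K(E(U),\lambda)$ and at solutions for other values of $\lambda$. Our domain satisfies
$$K(x,\lambda)\cup E(U)\subseteq K(E(U),\lambda)\cup E(U)\subseteq K(E(U),U),$$
so Theorem 2.1 covers the statement with either of the two larger sets. The next example shows that the misprint cannot be read as $K(E(U),\lambda)$ alone.

In both examples below, $X=A=Y=\Lambda=\mathbb R$ and $C=\mathbb R_+$, so that $\varphi(C)=\mathbb R_+$. The spaces $Z,M,N$ are singletons, $a\equiv Z$, and $\theta=n_3=n_4=m=0$. We omit the corresponding arguments.

**Example 2.1** Let $\lambda_0=0$, $U=(-\frac14,\frac14)$, $K(x,\lambda)=\{\lambda,\lambda+1\}$ and $F(x,y)=\{g(y)-g(x)\}$, where $g(x)=x$ for $x\ge0$ and $g(x)=3-x$ for $x<0$. On $E(U)\subseteq(-\frac14,\frac54)$,
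$$f(x,y)+f(y,x)=|g(x)-g(y)|\ge|x-y|.$$
Thus (A2$_{\mathrm r\varphi}$) holds with $h=\beta=1$, and (i) holds with $l_1=0$ and $l_2=\alpha_1=\alpha_2=1$. The map $F(x,\cdot)$ is Hölder in $K(E(U),\lambda)=\{\lambda,\lambda+1\}$ with $n_2=3$ and $\delta_2=1$, and these constants satisfy (iv). However, the solution is $\lambda$ for $\lambda\ge0$ and $\lambda+1$ for $\lambda<0$, so it is discontinuous at $\lambda_0$.

The original statement leaves the constants unspecified. For the $\lambda$-term its proof yields $(2n_2l_2^{\delta_2}/c)^{1/\beta}$. Comparing $(1-ql_1)^{\delta_2}$ with $1-(ql_1)^{\delta_2}$ shows that our $k_1$ is at most this value when $\delta_2\le1$, and at least this value when $\delta_2\ge1$. The following example shows that $k_1$ can be attained for every $\delta_2\le1$, and that the inequality for $h$ in (iv) must be strict.

**Example 2.2** Let $0<\delta\le1$, $0\le l<1$, $K(x,\lambda)=\{lx+\lambda\}$ and $F(x,y)=\{-|x-y|^\delta\}$. The assumptions hold with $h=2$, $\beta=\delta_2=\delta$, $l_1=l$ and $n_2=l_2=\alpha_1=\alpha_2=1$. Here $k_1=1/(1-l)$ and $x(\lambda)=\lambda/(1-l)$, so (1) is an equality. If instead $K(x,\lambda)=\{x\}$, then $l_1=1$, $h=2n_2l_1^{\delta_2}$, and every real number is a solution.

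## 3 Applications

The following are versions of Corollaries 3.1 and 3.4 of Anh and Khanh (2008).

### 3.1 Multivalued quasivariational inequalities

Let $X$ be a normed space and $Z=X^*$, and write $s_+=\max\{s,0\}$. Consider the problem

(QVI) Find $x\in K(x,\lambda)$ and $x^*\in a(x,\eta)$ such that $\langle x^*,y-x\rangle\ge0$ for all $y\in K(x,\lambda)$.

**Corollary 3.1** *Suppose that* (QVI) *is solvable near $(\lambda_0,\eta_0)$ and that* (i) *and* (iii) *hold. Let $E(U)$ be bounded, and let $\|x^*\|\le n_2$ for all $x^*\in a(E(U),W)$. Suppose that $\alpha_1=\beta$, $h>2n_2l_1$ and*
$$h\|x-y\|^\beta\le\langle x^*,x-y\rangle_++\langle y^*,y-x\rangle_+$$
*for all $\eta\in W$, $x,y\in E(U)$, $x^*\in a(x,\eta)$ and $y^*\in a(y,\eta)$. Then, near $(\lambda_0,\eta_0)$, the solution is unique and, for some constants $k_1,k_3$,*
$$\|x(\lambda_1,\eta_1)-x(\lambda_2,\eta_2)\|\le k_1d^{\alpha_2/\beta}(\lambda_1,\lambda_2)+k_3d^{\gamma/\beta}(\eta_1,\eta_2).$$

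*Proof* Apply Theorem 2.1 with $Y=\mathbb R$, $C=\mathbb R_+$ and $F(x,y,x^*,\mu)=\{\langle x^*,y-x\rangle\}$. Then $f(x,y,x^*,\mu)=\langle x^*,x-y\rangle_+$, so (A2$_{\mathrm r\varphi}$) holds. Assumption (ii) holds with $\delta_2=1$. Assumption (A1) holds with $\theta=n_4=0$, $\delta_3=1$ and $n_3=\operatorname{diam}E(U)$. □

### 3.2 A vector quasioptimization problem

For a multifunction $D:X\times N\to2^Y$, consider the problem

$(\mathrm{VOP}_\varphi)$ Find $x\in K(x,\lambda)$ and $x^*\in D(x,\eta)$ such that $D(y,\eta)-x^*\subseteq\varphi(C)$ for all $y\in K(x,\lambda)$.

This is $(\mathrm P_{\mathrm r_2\varphi})$ on the diagonal $\mu=\eta$, with $Z=Y$, $M=N$, $V=W$, $a=D|_{A\times N}$ and $F(x,y,x^*,\mu)=D(y,\mu)-x^*$.

**Corollary 3.2** *Suppose that $(\mathrm{VOP}_\varphi)$ is solvable near $(\lambda_0,\eta_0)$, that* (A2$_{\mathrm r_2\varphi}$) *holds for $\mu=\eta\in W$, and that* (i) *and* (iv) *hold with $\theta=0$. Let $D(\cdot,\eta)$ be $n_2.\delta_2$-Hölder in $K(E(U),U)$ for each $\eta\in W$, and let $D(x,\cdot)$ be $m.\gamma$-Hölder in $W$ for each $x\in E(U)$. Then, near $(\lambda_0,\eta_0)$, the solution is unique and, for some constants $k_1,k$,*
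$$d\big(x(\lambda_1,\eta_1),x(\lambda_2,\eta_2)\big)\le k_1d^{\alpha_2\delta_2/\beta}(\lambda_1,\lambda_2)+k\,d^{\gamma/\beta}(\eta_1,\eta_2).$$

*Proof* By translation invariance, the conditions on $D$ give (ii), (iii) and (A1), the last with $\theta=0$, $n_3=\delta_3=1$, $n_4=m$ and $\delta_4=\gamma$. Apply Remark 2.1(b) to the diagonal of $W\times W$ and take $k=k_2+k_3$. □
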